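\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\area}{\mathrm{area}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\rsa}{\mathrm{rsa}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}

\title{On the computational complexity of optimal bounding volume hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bounding volume hierarchies (BVHs) are a standard data structure for ray tracing and collision detection. Their quality is commonly measured by the total surface area or the total volume of the boxes stored in the nodes. Finding an optimal hierarchy has long been believed to be hard. To our knowledge, however, neither a hardness proof nor a nontrivial approximation guarantee for arbitrary input boxes has been given.

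We prove that minimizing either cost is NP-complete, even if the leaves are the tetrahedra of a convex polytope tetrahedralized without additional vertices. This answers a question of Abrahamsen and Halperin. Minimizing the full surface area heuristic (SAH) is NP-complete as well, already for disjoint triangles. For $n$ arbitrary boxes in $\mathbb{R}^3$, we give polynomial-time algorithms with approximation ratio $O((\log\log n)^2)$ for surface area and SAH, and $O((\log\log n)^6)$ for volume. For surface area the ratio is constant if neither the scene nor any input box is needle-shaped.
\end{abstract}

\section{Introduction}

We study trees that speed up geometric queries on large collections of primitives, such as triangles or tetrahedra. In a bounding volume hierarchy the primitives are stored in the leaves, and every node stores the axis-parallel bounding box of the primitives below it. A query descends only into the boxes that it meets. A random line meets a box with probability proportional to its surface area, which leads to the surface area heuristic \citep{GS87,MB90}, the usual objective in ray tracing \citep{Meister21}. Its exact minimization has been believed to be NP-hard \citep{KA13}. For collision detection, \citet{AH24} propose the total volume. As one of their ten problems in geobotics, they ask whether a hierarchy of minimum total volume over the tetrahedra of a tetrahedralized polyhedron can be found in polynomial time.

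We begin by defining the costs (Section~\ref{sec:bvh}) and relating them to directed Steiner trees (Section~\ref{sec:steiner}). This relation is the basis of all our results. It shows that the decision problems are NP-complete, so the question above has a negative answer unless $\mathrm{P}=\mathrm{NP}$ (Section~\ref{sec:hard}). It also gives a linear relaxation, which we round with a loss of $O((\log\log n)^6)$ for volume (Section~\ref{sec:vol}) and $O((\log\log n)^2)$ for surface area (Section~\ref{sec:area}). Finally, we treat boxes of bounded elongation, for which an octree construction is within a constant factor of the optimal surface area (Section~\ref{sec:fat}).

Our starting point is the analysis of probabilistic label trees by \citet{BF19}, in which a node pays for the union of the sets at its leaves. For binary trees this is the merging problem of \citet{Ghosh15}. We borrow three ideas from the former paper: nested labels are best arranged along a path, a hardness reduction can be controlled by a large block shared by all leaves, and binarizing a node is cheap. The hardness results for label trees use arbitrary set systems and do not apply to boxes in $\mathbb{R}^3$. We show that two nested blocks already make the binary problem hard, and we use the shared block to make volume and area nearly linear. In geometry, a single split can be optimized in polynomial time \citep{GLL98,Popov09}, while optimally packing rectangles into the bounded pages of an R-tree level is NP-hard \citep{ASW12}. Neither result determines the complexity of the whole hierarchy. The closest work is by \citet{Epp09}. He proves NP-completeness for the sum of the spanning tree lengths of the clusters in a general metric, and gives a quadtree-based constant approximation for the sum of their perimeters for points in the plane. Section~\ref{sec:fat} is an analogue of the latter result. Other guarantees concern the worst-case query time of box trees \citep{Aga02}, or compare an octree with the best octree \citep{BG06}.

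\section{Bounding volume hierarchies (BVHs)}
\label{sec:bvh}

Let $B_1,\dots,B_n\subset\mathbb{R}^3$, $n\ge2$, be the axis-parallel bounding boxes of the primitives, and let $B_0$ be the bounding box of their union. The boxes have rational coordinates, and they may overlap or be degenerate. A \emph{hierarchy} is a rooted tree $T$ with one leaf per primitive in which every inner node has two children. We write $\pa(v)$ for the parent of $v$ and $B_v$ for the bounding box of the primitives below $v$. Logarithms are to base $2$. For $w\in\{\vol,\area\}$, where $\area$ is the surface area, let
\[
c_w(T)=\sum_{v\text{ inner}}w(B_v),\qquad \opt_w=\min_T c_w(T).
\]
Counting the leaves too adds a nonnegative term independent of $T$, so our results hold for that cost as well. Each leaf is contained in its parent, hence
\begin{equation}\label{eq:trivial}
w(B_0)\le\opt_w,\qquad \sum_{i=1}^n w(B_i)\le2\,\opt_w .
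\end{equation}

In ray tracing a leaf $v$ may hold any number $n_v\ge1$ of primitives. For fixed rationals $\alpha,\beta>0$, the cost of such a tree is
\[
\mathrm{SAH}(T)=\alpha\sum_{v\text{ inner}}\area(B_v)+\beta\sum_{v\text{ leaf}}n_v\,\area(B_v).
\]
We omit the customary division by $\area(B_0)$, which does not depend on $T$.

\begin{proposition}\label{prop:sah}
If $c_{\area}(T)\le\rho\,\opt_{\area}$ with $\rho\ge1$, then $\mathrm{SAH}(T)$ is at most $\rho(1+\alpha/\beta)$ times the minimum SAH cost.
\end{proposition}
\begin{proof}
Let $A$ and $A'$ be the inner sum and the leaf sum of an SAH-optimal tree. Expanding its leaves into binary trees gives $\opt_{\area}\le A+A'$. Also $\sum_i\area(B_i)\le A'$. Thus $\mathrm{SAH}(T)\le\alpha\rho(A+A')+\beta A'\le\rho(1+\alpha/\beta)(\alpha A+\beta A')$.
\end{proof}

\section{Hierarchies and Steiner trees}
\label{sec:steiner}

\subsection{Boxes with a common corner}

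Rectangles that share their lower corner are described by their upper corners. For $p=(x,y)$ let $|p|=x+y$, and compare points coordinatewise. Given a binary tree whose leaves form a multiset $S$ of points, let $p_v$ be the coordinatewise maximum of the points below $v$. Define
\[
H(S)=\min_T\sum_{v\text{ inner}}|p_v| .
\]
If $p\in\{0,\dots,M\}^2$ is encoded as $1^x0^{M-x}1^y0^{M-y}$, then the maximum becomes the bitwise OR and $|p|$ becomes the Hamming weight. So this is the binary label tree problem with labels that are nested on each of two blocks.

\begin{definition}[Rectilinear Steiner arborescence]
For a finite set $S_0\subset\mathbb{Z}_{\ge0}^2$, let $\rsa(S_0)$ be the minimum length of a tree of horizontal and vertical segments in which every point of $S_0$ is reached from the origin by moving only right and up.
\end{definition}

\begin{lemma}\label{lem:rsa}
Let $S\subset\mathbb{Z}^2$ be finite, with coordinatewise maximum $r$. Then
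\[
H(S)=\rsa(r-S)+\sum_{p\in S}|p|-|r| .
\]
\end{lemma}
\begin{proof}
After a reflection, an arborescence joins every point of $S$ to $r$ by a monotone path. Suppose that the nodes of a binary tree are placed at points $q_v$, with the leaves at $S$ and $q_v\le q_{\pa(v)}$. Every inner node is a parent twice, so monotone paths along the edges and from the root to $r$ have total length
\begin{equation}\label{eq:tel}
\sum_{v\ne\mathrm{root}}\big(|q_{\pa(v)}|-|q_v|\big)+|r|-|q_{\mathrm{root}}|
=\sum_{v\text{ inner}}|q_v|+|r|-\sum_{p\in S}|p| .
\end{equation}
Take an optimal tree and $q_v=p_v$. The union of these paths contains an arborescence, obtained by keeping one outgoing segment at each junction. This proves ``$\ge$''.

Conversely, take an optimal arborescence. Attach the points of $S$ as leaves and split the junctions into binary nodes, using edges of length zero. Suppressing unary nodes gives a placed binary tree as above. It has $q_v\ge p_v$ for all $v$, so (\ref{eq:tel}) proves ``$\le$''.
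\end{proof}

The next lemma is a version of the nested case of \citet{BF19}.

\begin{lemma}\label{lem:nested}
If $q_1\le\dots\le q_t$ and $p\le q_1$ for all $p\in S$, then adding $q_1,\dots,q_t$ to the multiset $S$ increases $H$ by exactly $\sum_j|q_j|$.
\end{lemma}
\begin{proof}
Attaching $q_1,\dots,q_t$ in this order above an optimal tree for $S$ gives the upper bound. In any tree, deleting the leaf $q_j$ removes its parent, which costs at least $|q_j|$, and makes no other node more expensive. This gives the lower bound.
\end{proof}

\subsection{General boxes}

For general boxes a similar relation holds up to constant factors. Assume that $w(B_0)>0$, since otherwise every hierarchy is optimal. Let $B_0$ have its lower corner at the origin and sides $\sigma_1\ge\sigma_2\ge\sigma_3$.

A \emph{dyadic box} is a product of intervals of the form $[k2^i,(k+1)2^i)$ with $k,i\in\mathbb{Z}$. We define \emph{cells} and their weights $\omega$ according to the cost.
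\begin{itemize}
\item For $w=\vol$, every dyadic box is a cell, and $\omega$ is its volume.
\item For $w=\area$, a cell is a dyadic box with sides $a,b,b$ in some order, where $a\ge b$. We call it a \emph{needle} of length $a$ and width $b$, and set $\omega=ab$. Its \emph{direction} is the axis of the long side. A cube has all three directions.
\end{itemize}

The \emph{shape} $\sh(B)$ of a box $B\subseteq B_0$ is computed from its side lengths in three steps. First, raise the side along each axis $e$ to at least $\sigma_e/n$. Second, if $w=\area$, raise the smallest side to the middle one. Third, replace each side by the least power of two strictly exceeding it. The shape is monotone in $B$, and each of its sides is within a factor $2n$ of the corresponding side of $\sh(B_0)$. A product of sides in which some side was raised in the first step is at most $1/n$ times the same product for $B_0$. Hence cells of shape $\sh(B)$ have weight
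\begin{equation}\label{eq:shape}
\omega(\sh(B))\le8\big(w(B)+w(B_0)/n\big).
\end{equation}

The \emph{root} $Q_0$ is the cell of shape $\sh(B_0)$ containing $B_0$. The \emph{terminal} $\tau_i$ is the cell of shape $\sh(B_i)$ containing the lower corner of $B_i$. Let $G$ be the directed graph on the cells that contain a terminal and lie in $Q_0$, with an arc $Q\to Q'$ whenever $Q\subset Q'$ and $\omega(Q')=2\omega(Q)$. It has $O(n\log^3n)$ nodes.

For volume, an arc doubles one side. For area, it doubles the length or the width, and its two ends share a direction. Thus a path can change direction only at a cube. In both cases the in-degree is at most $12$. Any two nodes $Q\subseteq Q'$ are joined by a path, whose total weight is at most $2\omega(Q')$. For needles with no common direction, such a path goes through the cube that contains $Q$ and has the width of $Q'$.

A \emph{network} is a set of nodes containing a path from every terminal to the root. Let $\net$ be the minimum total weight of a network.

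\begin{lemma}\label{lem:net}
We have $\net=O(\opt_w)$. Conversely, a network of weight $W$ can be turned in polynomial time into a hierarchy of cost $O(W+\opt_w)$.
\end{lemma}
\begin{proof}
For a node $v$ of an optimal hierarchy, let $\cQ_v$ be the set of cells of shape $\sh(B_v)$ that contain the terminal of a leaf below $v$. These cells meet $B_v$ and are longer than $B_v$ along every axis, so $|\cQ_v|\le8$. Each cell of $\cQ_v$ lies in a cell of $\cQ_{\pa(v)}$, and we join the two by a path. The result is a network of weight at most $32\sum_{v\text{ inner}}\omega(\sh(B_v))$. This is $O(\opt_w)$ by (\ref{eq:trivial}) and (\ref{eq:shape}).

Given a network, extract a minimal tree directed towards $Q_0$ that contains all terminals, and attach $B_i$ as a leaf to $\tau_i$. Suppress unary nodes and replace the other inner nodes by arbitrary binary trees on their children. Every box below a cell $Q$ lies in the copy of $Q$ scaled by $2$ about its lower corner. So every inner node created for $Q$ costs $O(\omega(Q))$. Apart from input boxes, $Q$ has at most $12$ children. The total cost is therefore $O(W+\sum_i\omega(\tau_i))$, and the sum is $O(\opt_w)$ by (\ref{eq:trivial}) and (\ref{eq:shape}).
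\end{proof}

\section{Optimizing the cost of a hierarchy}

\subsection{Hardness of cost minimization}
\label{sec:hard}

\begin{definition}[BVH cost problem]
Given a set of primitives and a rational threshold, decide whether some hierarchy over these primitives has cost at most the threshold.
\end{definition}

We rely on the following theorem of \citet{SS05}: deciding whether $\rsa(S_0)\le K$ is NP-complete in the strong sense, that is, even for polynomially bounded integer coordinates.

\begin{theorem}\label{thm:hard}
The BVH cost problem is NP-complete for both $c_{\vol}$ and $c_{\area}$. This holds even if the primitives form a tetrahedralization of a convex polytope that uses only the vertices of the polytope.
\end{theorem}

\begin{theorem}\label{thm:sah}
For all fixed rational $\alpha,\beta>0$, the BVH cost problem is NP-complete for $\mathrm{SAH}$, with any number of primitives allowed in a leaf. This holds even for pairwise disjoint triangles.
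\end{theorem}

The proofs are given in the appendix. For Theorem~\ref{thm:hard}, all tetrahedra share one distant vertex, which makes both costs nearly affine functions of the objective defining $H$. The tetrahedra needed only to fill the polytope have nested corners, so Lemma~\ref{lem:nested} accounts for them.

\subsection{Approximation for volume}
\label{sec:vol}

We relax the network problem in the standard way. Minimize $\sum_Q\omega(Q)x_Q$ over $x\ge0$, subject to each terminal separately being able to send one unit of flow to the root under the node capacities $x$. The optimum $\lp\le\net$ can be computed in polynomial time. Decomposing the flows gives, for each terminal $\tau$, a random path $P_\tau$ from $\tau$ to the root. Its distribution has polynomial support and satisfies
\[
\Pr[Q\in P_\tau]\le x_Q .
\]

The \emph{level} of a cell along an axis is the number of halvings that lead from the side of the root to the side of the cell. Let $N$ be the least power of two exceeding $\log(2n)$, so that all levels lie in $\{0,\dots,N-1\}$. Put $\Lambda=2\log N=O(\log\log n)$.

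Our rounding lets the path of a terminal turn at only $\Lambda$ levels per axis. They are chosen essentially as in the tree of \citet{Fen94}. For $1\le m<N$, let $\ell(m)$ be the largest power of two dividing $m$, except that $\ell(m)=m/2$ if $m\ge2$ is itself a power of two. Let $\pi(m)=m-\ell(m)$. The \emph{chain} $m,\pi(m),\pi(\pi(m)),\dots,0$ first clears the low bits of $m$ and then halves the remaining power of two. It has at most $\Lambda$ entries.

The \emph{range} $R(m)$ is the set of levels in $[m-2\ell(m),m]$, and $R(0)=\{0\}$. If $m$ is a power of two, then $R(m)=\{0,\dots,m\}$. Since $\ell(m)$ divides $m$, a level lies in at most three ranges for each value of $\ell$. Thus
\begin{equation}\label{eq:overlap}
\text{every level lies in at most $2\Lambda$ ranges.}
\end{equation}

The rounded path will move from $m$ to $\pi(m)$ only when the flow has reached a \emph{trigger} level $t(m)\le\pi(m)$. The cells used for this move then subdivide cells for which the relaxation has paid.

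\begin{lemma}\label{lem:trigger}
Given $X(0),\dots,X(N-1)\ge0$, one can find $t(m)\in R(m)$ for $1\le m<N$ such that $t(m)\le\pi(m)$, $t(\pi(m))<t(m)$ for $m\ge2$, and
\[
\sum_m\ell(m)X(t(m))\le4\Lambda\sum_aX(a).
\]
\end{lemma}
\begin{proof}
Let $W(m)$ be the set of integers in $(\pi(m)-\ell(m)/2,\,\pi(m)]$, and let $t(m)$ minimize $X$ on $W(m)$. We have $W(1)=\{0\}$. For $m\ge2$ we have $\ell(\pi(m))\ge\ell(m)/2$, so every element of $W(m)$ exceeds $\pi(\pi(m))\ge t(\pi(m))$. Moreover, $W(m)\subseteq R(m)$ and $|W(m)|\ge\ell(m)/2$. Hence $\ell(m)X(t(m))\le2\sum_{a\in R(m)}X(a)$, and (\ref{eq:overlap}) gives the bound.
\end{proof}

\begin{theorem}\label{thm:vol}
A deterministic polynomial-time algorithm finds a hierarchy $T$ with
\[
c_{\vol}(T)=O\big((\log\log n)^6\big)\cdot\opt_{\vol}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:net}, it suffices to find a network of weight $O(\Lambda^6)\lp$. Let $X_e(a)$ be the sum of $\omega(Q)x_Q$ over the cells of level $a$ along axis $e$. Let $t_e$ be the triggers given by Lemma~\ref{lem:trigger} for $X_e$. Write $\tau[s]$ for the cell with level vector $s$ that contains $\tau$.

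Fix a terminal $\tau$ and form the product of the chains of its three levels. This grid has at most $3\Lambda^3$ \emph{moves} $(m,e)$, each replacing the coordinate $m_e\ge1$ of a vector $m$ by $\pi(m_e)$. Place a token at the level vector of $\tau$ and follow $P_\tau$. Whenever the token is at $m$ and the level of the path along an axis $e$ drops to $t_e(m_e)$, the token makes the move $(m,e)$. By Lemma~\ref{lem:trigger} and induction, after each step the level vector $s$ of the path satisfies, for every axis $f$,
\begin{equation}\label{eq:inv}
t_f(m_f)<s_f\le m_f\qquad\text{or}\qquad s_f=m_f=0 .
\end{equation}
In particular, the token ends at $(0,0,0)$.

Let $\delta=1/(3\Lambda^3)$. By the union bound, some token path consists only of moves that are made with probability at least $\delta$. For each move $m\to m'$ of this path, take the cells $\tau[s]$ for all $s$ between $m$ and $m'$. Doing this for all terminals, and adding the root, gives a network.

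Fix a move $(m,e)$ leading to $m'$. Let $U$ be the union of the cells $\tau[m']$ over the terminals whose chosen paths use it. The cells taken for this move lie in $U$ and have at most $2\ell(m_e)$ different level vectors. Distinct cells with the same level vector are disjoint, so the total weight taken is at most $2\ell(m_e)\vol(U)$.

Let $\cQ(m,e)$ be the set of cells whose levels satisfy $s_e=t_e(m_e)$ and $s_f\in R(m_f)$ for $f\ne e$. By (\ref{eq:inv}), when the token makes this move, $P_\tau$ is at a cell of $\cQ(m,e)$. That cell contains $\tau[m']$, because $s\le m'$. Thus every point of $U$ is covered by cells of $\cQ(m,e)$ of total $x$-value at least $\delta$. Integrating over $U$ gives
\[
\delta\,\vol(U)\le\sum_{Q\in\cQ(m,e)}\omega(Q)x_Q .
\]
We sum over all moves and apply (\ref{eq:overlap}) to the two axes other than $e$. The root weighs at most $\lp$, and the rest of the network weighs at most
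\[
\frac{2(2\Lambda)^2}{\delta}\sum_{e=1}^3\sum_{a=1}^{N-1}\ell(a)X_e(t_e(a))=O(\Lambda^6)\,\lp .\qedhere
\]
\end{proof}

\subsection{Approximation for surface area}
\label{sec:area}

The last proof used that subdividing a cell preserves its weight. For needles this is true only along the length, since halving the width doubles the total weight. We first deal with needles of one direction and then reduce the general case to this one.

\begin{definition}[One-directional instance]
An instance consists of a root needle and of terminal needles inside it, all with a common direction. Its nodes are the products $I\times J$ that contain a terminal and lie in the root, where $I$ is a dyadic interval in that direction and $J$ is a dyadic square across it. The weight is $\omega(I\times J)=|I|\cdot\mathrm{side}(J)$, and an arc replaces $I$ or $J$ by its dyadic parent.
\end{definition}

Here we allow $|I|<\mathrm{side}(J)$. The \emph{column} of a node is the level of $I$ and its \emph{row} is the level of $J$, both counted from the root of the instance. Networks and the relaxation are defined as before. We will use the following fact.
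\begin{equation}\label{eq:refine}
\text{The nodes of one column that lie inside $Q$ and in the row of $Q$ weigh at most $\omega(Q)$ in total.}
\end{equation}

\begin{lemma}\label{lem:onedir}
For a one-directional instance with all columns below $N$, a network of weight $O(\Lambda^2)$ times the minimum can be found in time polynomial in $N$ and the number of nodes.
\end{lemma}
\begin{proof}
Let $x$ be an optimal solution of the relaxation of this instance, with value $\lp$. Let $X(a)$ be the contribution of column $a$ to $\lp$, and let $t$ be the triggers for $X$. Put $\delta=1/(2\Lambda)$.

\emph{Marking.} We use shifted partial sums, as is done in inventory problems \citep{Levi08}. Draw $\xi$ uniformly from $[0,\delta)$. For a node $I\times J$ let $F=\sum_{J'\supseteq J}x_{I\times J'}$, and mark the node if $(F-x_{I\times J},F]$ meets $\xi+\delta\mathbb{Z}$. A node $Q$ is marked with probability at most $x_Q/\delta$. Every path within one column whose total $x$-value is at least $\delta$ contains a marked node.

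\emph{Routing.} Fix a terminal $\tau$ in column $i_\tau$ and row $j_\tau$. Write $\tau[i,j]$ for the node in column $i$ and row $j$ that contains it. Let $i_\tau=m_0>\dots>m_h=0$ be the chain of $i_\tau$, and let $q$ be the least index such that $m_q$ is a power of two or zero. Define $\theta_{-1}=1$ and
\[
\theta_r=\begin{cases}2\delta(q-r)&\text{for }0\le r<q,\\ 2\delta(r+1)&\text{for }q\le r<h.\end{cases}
\]
As $h<\Lambda$, we have $2\delta\le\theta_r\le1-2\delta$ for $0\le r<h$.

For $0\le r<h$, let $Z_r$ be the row in which $P_\tau$ enters column $t(m_r)$. Then $j_\tau\ge Z_0\ge Z_1\ge\cdots$. There is a row $j_r\le j_\tau$ such that $\tau[t(m_r),j_r]$ is marked and
\begin{equation}\label{eq:quant}
\Pr[Z_r\ge j_r]\ge\theta_r,\qquad\Pr[Z_r>j_r]\le\theta_r+\delta .
\end{equation}
Indeed, the rows satisfying both inequalities are consecutive. The variable $Z_r$ falls on a row violating the first with probability at most $\theta_r$, and on a row violating the second with probability at most $1-\theta_r-\delta$. Since $x_{\tau[t(m_r),j]}\ge\Pr[Z_r=j]$, the remaining rows carry $x$-value at least $\delta$, so one of them is marked.

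These rows satisfy
\begin{equation}\label{eq:order}
j_{r'}\le j_r\qquad\text{whenever }r<r'\text{ and }q\le r'<h .
\end{equation}
Otherwise $\theta_{r'}\le\Pr[Z_{r'}\ge j_{r'}]\le\Pr[Z_r>j_r]\le\theta_r+\delta$, whereas $\theta_{r'}\ge\theta_r+2\delta$ by definition.

Set $j_h=0$, $g_{-1}=j_\tau$, and $g_r=\max(j_r,\dots,j_h)$. For $r=0,\dots,h$, the route of $\tau$ follows column $m_r$ from row $g_{r-1}$ to row $g_r$. Then, if $r<h$, it follows row $g_r$ to column $m_{r+1}$. The union of the routes is a network. Every node of a route other than the root is of one of the two kinds below.

\emph{Nodes $\tau[m_r,j]$ with $g_r<j\le g_{r-1}$.} Let $Y$ be the column in which $P_\tau$ leaves row $j$. We claim that $\Pr[Y\in R(m_r)]\ge\delta$. If $r\ge1$, then $g_{r-1}>g_r$ forces $g_{r-1}=j_{r-1}$, so
\[
\Pr[Y\le m_r]\ge\Pr[Y\le t(m_{r-1})]=\Pr[Z_{r-1}\ge j]\ge\theta_{r-1}.
\]
The bound $\Pr[Y\le m_r]\ge\theta_{r-1}$ is trivial for $r=0$. It proves the claim for $r\ge q$, where $R(m_r)=\{0,\dots,m_r\}$. For $r<q$, we use $j>j_r$ and (\ref{eq:quant}) to get
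\[
\Pr[Y\le t(m_r)]=\Pr[Z_r\ge j]\le\theta_r+\delta\le\theta_{r-1}-\delta .
\]
So $t(m_r)<Y\le m_r$ with probability at least $\delta$, which again proves the claim.

It follows that $\sum_{i\in R(m_r)}x_{\tau[i,j]}\ge\delta$. By (\ref{eq:refine}), the nodes of this kind in a column $m$, over all terminals, weigh at most $\delta^{-1}\sum_{i\in R(m)}X(i)$. By (\ref{eq:overlap}), the total over all columns is at most $2\Lambda\,\lp/\delta$.

\emph{Nodes $\tau[i,g_r]$ with $m_{r+1}\le i\le m_r$.} Let $r'\ge r$ be the least index with $j_{r'}=g_r$, and let $m=m_{r'}$. By (\ref{eq:order}) and $j_h=0$, either $r'=r$ or $r<r'<q$. In the second case $m$ is obtained from $m_r$ by clearing bits smaller than $\ell(m)$. In both cases, therefore, $\pi(m)\le i<m+\ell(m)$. The node lies inside the marked node $\tau[t(m),g_r]$ and in its row.

By (\ref{eq:refine}), for a given $m$, a marked node $Q$ of column $t(m)$ accounts in this way for weight at most $2\ell(m)\omega(Q)$. The expected weight of all nodes of this kind is thus at most
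\[
\frac2\delta\sum_m\ell(m)X(t(m))\le8\Lambda\,\lp/\delta .
\]

The root weighs at most $\lp$, so the expected weight of the network is $O(\Lambda^2)\lp$. Each node changes its mark at no more than two values of $\xi$. We can therefore try all markings and return the lightest network.
\end{proof}

We return to the graph $G$. Its \emph{skeleton} $\cK$ consists of all cubes of $G$ and their out-neighbors. Within $\cK$ one can walk from a cube to any larger cube of $G$ containing it, using needles of any one prescribed direction.

\begin{lemma}\label{lem:skeleton}
The skeleton has weight at most $7\,\net$.
\end{lemma}
\begin{proof}
A cube of $G$ with side $b$ contains a terminal. The path of this terminal in an optimal network has a needle of width $b$, and this needle contains the cube. A needle of length $a$ and width $b$ contains $a/b$ cubes of side $b$, whose total weight equals its own. So the cubes weigh at most $\net$. Each cube has at most three out-neighbors, each of twice its weight.
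\end{proof}

\begin{theorem}\label{thm:area}
A deterministic polynomial-time algorithm finds a hierarchy $T$ with
\[
c_{\area}(T)=O\big((\log\log n)^2\big)\cdot\opt_{\area}.
\]
For fixed $\alpha,\beta>0$, the same ratio holds for $\mathrm{SAH}$.
\end{theorem}
\begin{proof}
The root $Q_0$ has direction $1$. For each terminal that does not have direction $1$, consider the cube containing it whose side is the length of the terminal. This cube lies in $Q_0$. Call the inclusion-maximal such cubes \emph{hubs}. They are pairwise disjoint. We form the following one-directional instances, in all of which the columns are below $N$.
\begin{itemize}
\item The main instance has root $Q_0$ and direction $1$. Its terminals are the hubs and the terminals of direction $1$.
\item For each hub $C$ and $e\in\{2,3\}$, an instance has root $C$ and direction $e$. Its terminals are the non-cubic terminals of direction $e$ inside $C$. We omit it if there are none.
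\end{itemize}

We claim that their optima sum to at most $24\,\net$. Let $\cN$ be an optimal network of $G$. By Lemma~\ref{lem:skeleton}, $\omega(\cN)+\omega(\cK)\le8\,\net$.

Consider the main instance. For a terminal of direction $1$, replace the part of its path in $\cN$ between the first and the last cube, if there is a cube, by a walk of direction $1$ in $\cK$. The whole path then has direction $1$. A hub is defined by a terminal whose path must visit a cube, and every cube on that path contains the hub. We walk in $\cK$ from the hub to the last such cube and then follow the path. So $\cN\cup\cK$ contains a solution of the main instance.

Now fix $e\in\{2,3\}$. For a terminal in the instance of a hub $C$, follow its path in $\cN$ up to the first cube, and intersect each needle with $C$. This gives a walk in the instance that ends at a cube inside $C$, from which we continue to $C$ in $\cK$. Each intersection $Q\cap C$ either equals $C\in\cK$ or has the cross-section of $Q$. As the hubs are disjoint, the intersections of the second type that come from one needle $Q$ weigh at most $\omega(Q)$. So the solutions for all hubs together weigh at most $\omega(\cN)+\omega(\cK)$. This proves the claim.

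Apply Lemma~\ref{lem:onedir} to every instance. In the solutions, replace each node $I\times J$ with $|I|<\mathrm{side}(J)$ by the cube with cross-section $J$ that contains it. This cube belongs to $\cK$. If an end of an arc is replaced, then both ends become nested cubes, which are joined in $\cK$. Hence the modified solutions together with $\cK$ form a network of $G$ of weight $O(\Lambda^2)\net$. Lemma~\ref{lem:net} and Proposition~\ref{prop:sah} finish the proof.
\end{proof}

\subsection{Boxes of bounded elongation}
\label{sec:fat}

A box has \emph{elongation} at most $\kappa\ge1$ if its longest side is at most $\kappa$ times its second longest side. Points, cubes and flat squares have elongation $1$. When the elongation is small, no linear program is needed, and the construction is a variant of the loose octree of \citet{Ulr00}.

\begin{theorem}\label{thm:fat}
If $B_0,B_1,\dots,B_n$ have elongation at most $\kappa$, then a hierarchy with $c_{\area}(T)=O(\log2\kappa)\cdot\opt_{\area}$ can be found in polynomial time.
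\end{theorem}
\begin{proof}
The first two steps in the definition of the shape preserve the bound $\kappa$. So the root and all terminals have length at most $2\kappa$ times their width. Widen each terminal until it is a cube or has the width of $Q_0$. From a cube, continue in $\cK$ to the cube with the width of $Q_0$. Then lengthen the needle until it is $Q_0$.

The skeleton weighs at most $7\,\net$. The last phase uses $O(\log2\kappa)$ lengths, each contributing at most $\omega(Q_0)\le\net$. A non-cubic needle of the first phase lies inside a needle of the same width and direction, found on the path of its terminal in an optimal network. So for each of the $O(\log2\kappa)$ ratios of length to width, these needles weigh at most $\net$. Now apply Lemma~\ref{lem:net}.
\end{proof}

\section{Conclusions and future work}

Viewing a binary hierarchy of axis-parallel boxes as a directed Steiner tree gave us both NP-completeness and approximation ratios polynomial in $\log\log n$, for volume, surface area and SAH.

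A gap remains between these results. Our reductions do not exclude an approximation scheme, and we have no constant ratio for arbitrary boxes. The hard instances also consist of heavily overlapping boxes, so the complexity for points and for disjoint boxes is not determined here.

\begin{thebibliography}{99}\small
\bibitem[Abrahamsen and Halperin(2024)]{AH24} M.~Abrahamsen and D.~Halperin. Ten problems in geobotics. arXiv:2408.12657, 2024.
\bibitem[Achakeev et~al.(2012)]{ASW12} D.~Achakeev, B.~Seeger, and P.~Widmayer. Sort-based query-adaptive loading of R-trees. In \emph{CIKM}, 2012.
\bibitem[Agarwal et~al.(2002)]{Aga02} P.~K. Agarwal, M.~de~Berg, J.~Gudmundsson, M.~Hammar, and H.~J. Haverkort. Box-trees and R-trees with near-optimal query time. \emph{Discrete Comput. Geom.}, 28, 2002.
\bibitem[Br\"onnimann and Glisse(2006)]{BG06} H.~Br\"onnimann and M.~Glisse. Octrees with near optimal cost for ray-shooting. \emph{Comput. Geom.}, 34, 2006.
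\bibitem[Busa-Fekete et~al.(2019)]{BF19} R.~Busa-Fekete, K.~Dembczy\'nski, A.~Golovnev, K.~Jasinska, M.~Kuznetsov, M.~Sviridenko, and C.~Xu. On the computational complexity of the probabilistic label tree algorithms. arXiv preprint, 2019.
\bibitem[Eppstein(2009)]{Epp09} D.~Eppstein. Squarepants in a tree: Sum of subtree clustering and hyperbolic pants decomposition. \emph{ACM Trans. Algorithms}, 5(3), 2009.
\bibitem[Fenwick(1994)]{Fen94} P.~M. Fenwick. A new data structure for cumulative frequency tables. \emph{Softw. Pract. Exper.}, 24, 1994.
\bibitem[Garc\'ia et~al.(1998)]{GLL98} Y.~J. Garc\'ia, M.~A. L\'opez, and S.~T. Leutenegger. On optimal node splitting for R-trees. In \emph{VLDB}, 1998.
\bibitem[Ghosh et~al.(2015)]{Ghosh15} M.~Ghosh, I.~Gupta, S.~Gupta, and N.~Kumar. Fast compaction algorithms for NoSQL databases. In \emph{ICDCS}, 2015.
\bibitem[Goldsmith and Salmon(1987)]{GS87} J.~Goldsmith and J.~Salmon. Automatic creation of object hierarchies for ray tracing. \emph{IEEE Comput. Graph. Appl.}, 7(5), 1987.
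\bibitem[Karras and Aila(2013)]{KA13} T.~Karras and T.~Aila. Fast parallel construction of high-quality bounding volume hierarchies. In \emph{High Performance Graphics}, 2013.
\bibitem[Levi et~al.(2008)]{Levi08} R.~Levi, R.~Roundy, D.~Shmoys, and M.~Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. \emph{Management Sci.}, 54, 2008.
\bibitem[MacDonald and Booth(1990)]{MB90} J.~D. MacDonald and K.~S. Booth. Heuristics for ray tracing using space subdivision. \emph{The Visual Computer}, 6, 1990.
\bibitem[Meister et~al.(2021)]{Meister21} D.~Meister, S.~Ogaki, C.~Benthin, M.~J. Doyle, M.~Guthe, and J.~Bittner. A survey on bounding volume hierarchies for ray tracing. \emph{Comput. Graph. Forum}, 40(2):683--712, 2021.
\bibitem[Popov et~al.(2009)]{Popov09} S.~Popov, I.~Georgiev, R.~Dimov, and P.~Slusallek. Object partitioning considered harmful: Space subdivision for BVHs. In \emph{High Performance Graphics}, 2009.
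\bibitem[Shi and Su(2005)]{SS05} W.~Shi and C.~Su. The rectilinear Steiner arborescence problem is NP-complete. \emph{SIAM J. Comput.}, 35(3):729--740, 2005.
\bibitem[Ulrich(2000)]{Ulr00} T.~Ulrich. Loose octrees. In \emph{Game Programming Gems}, 2000.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:hard}}

The cost of a given hierarchy can be computed exactly in polynomial time, so both problems are in NP.

\paragraph{Preparations.}
Let $S_0\subseteq\{0,\dots,M_0\}^2$ be an instance of the arborescence problem with $M_0$ polynomially bounded. We may assume that it contains the origin and at least one other point. Put $M=2M_0+1$ and $S=(M_0,M)-S_0$. The points $p_i=(x_i,y_i)$, $i=1,\dots,k$, of $S$ are distinct and satisfy $0\le x_i<y_i\le M$. By Lemma~\ref{lem:rsa}, it is NP-hard to decide whether $H(S)\le K$ for a given integer $K$. Note that $H(S)$ is an integer.

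Call $s(p)=y-x$ the \emph{offset} of $p=(x,y)$, and number the points so that $s(p_1)\ge\dots\ge s(p_k)$. Set
\[
\eta=\frac1{24k^2},\qquad D=\frac{3M^2(k+1)}{\eta},\qquad \zeta=\frac1{96k},\qquad L=384kD^2 .
\]

\paragraph{Reduction.}
We first build a planar triangulation. Let $a=(-D,-D)$ and $b=(D,D)$. Define points $u_0,\dots,u_{3k}$ by their abscissas and offsets:
\begin{align*}
&x(u_{3i-2})=x(u_{3i-1})=x_i\quad(1\le i\le k), && x(u_{3i})=2M(i+1)\quad(0\le i\le k),\\
&s(u_j)=s(p_{\lceil j/3\rceil})-j\eta\quad(1\le j\le3k), && s(u_0)=s(p_1).
\end{align*}
The offsets lie in $[1/2,M]$ and decrease by at least $\eta$ in each step.

The point $u_j$ is interior to the triangle $abu_{j-1}$. To see this, let $\lambda=s(u_j)/s(u_{j-1})\le1-\eta/M$. The points of the triangle with offset $s(u_j)$ are those whose abscissa is within $(1-\lambda)D$ of $\lambda x(u_{j-1})$, and
\[
|x(u_j)-\lambda x(u_{j-1})|\le2M(k+1)<(1-\lambda)D .
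\]
Inserting $u_1,\dots,u_{3k}$ in turn therefore divides $abu_0$ into $6k+1$ triangles. These are $au_{j-1}u_j$ and $bu_{j-1}u_j$ for $1\le j\le3k$, together with $abu_{3k}$.

Next we lift the triangulation, as in the usual construction of stacked polytopes. Keep $a,b,u_0$ at height $0$. We want positive heights for the other points such that the plane of each lifted triangle passes strictly above all the remaining vertices. Such heights exist by induction: place $u_j$ slightly above the plane of the lifted triangle $abu_{j-1}$. The requirements are strict homogeneous linear inequalities in the heights, so linear programming finds a rational solution in polynomial time.

Let $A=(-L,-L,-L)$. Scale the heights by a positive factor so small that
\begin{itemize}
\item all heights are less than $\zeta$;
\item $A$ is strictly below the plane of every lifted triangle;
\item $u_1,\dots,u_{3k}$ stay in the interior of the infinite cone with apex $A$ spanned by $abu_0$.
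\end{itemize}
These are strict linear inequalities in the factor, and they hold at $0$. So a suitable factor can be computed in polynomial time.

Let $\Pi$ be the convex hull of $A$ and the lifted points. The $6k+1$ lifted triangles and the triangles $Aab$, $Aau_0$, $Abu_0$ are facets of $\Pi$. They form a closed surface, so they are all its facets. Joining $A$ to the lifted triangles gives a tetrahedralization of $\Pi$ that uses only vertices of $\Pi$. Its $6k+1$ tetrahedra are our primitives.

\paragraph{Correctness.}
The \emph{corner} of a planar triangle is the coordinatewise maximum of its vertices. Let $S'$ be the multiset of the $6k+1$ corners. We have
\[
(M,M)\le u_0\le u_3\le\dots\le u_{3k}\le b,
\]
and all other vertices are at most $(M,M)$. The triangle $au_{3i-2}u_{3i-1}$ has corner $u_{3i-2}=p_i-(0,(3i-2)\eta)$. Every other triangle has a vertex in the displayed sequence, so its corner belongs to this sequence. Let $E$ be the sum of $|q|$ over the corners $q$ of these other triangles.

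Replacing every $p_i$ by $u_{3i-2}$ lowers the cost of any tree for $S$ by at most $3k^2\eta=1/8$. Lemma~\ref{lem:nested} now gives
\begin{equation}\label{eq:H}
H(S)+E-\tfrac18\le H(S')\le H(S)+E .
\end{equation}

The bounding box of a set of tetrahedra is $[-L,x]\times[-L,y]\times[-L,z]$, where $(x,y)\in[0,D]^2$ is the maximum of the corresponding corners and $0\le z\le\zeta$. For this box,
\begin{align*}
\vol&=L^3+L^2(x+y+z)+L(xy+yz+zx)+xyz,\\
\area&=6L^2+4L(x+y+z)+2(xy+yz+zx).
\end{align*}
Hence both $(\vol-L^3)/L^2$ and $(\area-6L^2)/(4L)$ lie between $x+y$ and $x+y+\zeta+4D^2/L=x+y+1/(48k)$. Every hierarchy has $6k$ inner nodes, so these errors add up to at most $1/8$. By (\ref{eq:H}), both
\[
\frac{\opt_{\vol}-6kL^3}{L^2}\qquad\text{and}\qquad\frac{\opt_{\area}-36kL^2}{4L}
\]
are within $1/8$ of $H(S)+E$. As $H(S)$ is an integer, $H(S)\le K$ is equivalent to each of the inequalities
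\[
\opt_{\vol}\le6kL^3+L^2\big(K+E+\tfrac12\big),\qquad
\opt_{\area}\le36kL^2+4L\big(K+E+\tfrac12\big).
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:sah}}

Membership in NP is as before. We use the same $S$, $M$, $k$ and $K$, and now put $L=4kM^2$.

\paragraph{Reduction.}
Let $\Delta_i$ be the triangle with vertices $(-L,-L,0)$, $(x_i,-L,0)$ and $(-L,y_i,0)$, and let $B_i$ be its bounding box. Let $\mu$ be the least integer exceeding $2\alpha k(L+M)^2/\beta$. It is polynomially bounded. Take $\mu$ copies of each $\Delta_i$ and translate all copies vertically to distinct heights in $[0,\zeta']$, where
\[
\zeta'=\frac{\alpha L}{8(\alpha+\beta)k\mu(L+M)} .
\]
The resulting triangles are pairwise disjoint.

\paragraph{Correctness.}
Suppose first that all heights are zero. A node with upper corner $(x,y)$ then has area $2L^2+2L(x+y+xy/L)$, and $xy/L\le1/(4k)$.

Some optimal tree keeps all copies of each $\Delta_i$ in one leaf. Indeed, we may move them to a leaf of least area among those holding a copy, and delete empty leaves. No box grows, so the cost does not increase.

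In such a tree, the leaf term of the cost equals $\beta\mu\sum_i\area(B_i)$ if no leaf holds two different triangles. Otherwise the box of some leaf strictly contains the box of one of its triangles. All areas are integers, so the leaf term is then larger by at least $\beta\mu$. This exceeds the inner term of any tree with $k$ leaves. Thus an optimal tree has one leaf for each $i$, and its cost is
\[
E'+2\alpha L\,(H(S)+\varepsilon),\qquad\text{where }E'=\beta\mu\sum_i\area(B_i)+2\alpha(k-1)L^2\text{ and }0\le\varepsilon\le\tfrac14 .
\]

Restoring the heights raises the area of each box by at most $4\zeta'(L+M)$. So it raises the cost of any tree by at most $(\alpha+\beta)k\mu\cdot4\zeta'(L+M)=\alpha L/2$. Consequently, $H(S)\le K$ if and only if some tree has SAH cost at most $E'+2\alpha L(K+\tfrac12)$.\qed

\end{document}
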